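\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{fullpage}

\newcommand{\BR}{\mathrm{BR}}

\begin{document}

\title{When Does a Two-Party Election Game Have a Pure Equilibrium?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the two-party election game of Lin, Lu, and Chen, each party nominates a candidate, the winning odds depend on the nominees' social utilities, and each party is paid the expected utility of its supporters. A pure Nash equilibrium is known to exist in the linear link and softmax models under an assumption called {\em egoism}. We prove the conjecture that the softmax model does not need this assumption.

More generally, suppose that the winning probabilities are proportional to a positive, continuous, strictly increasing function of social utility. We show that a pure equilibrium always exists if and only if a socially better nominee never lowers the expected social welfare. In that case, best-response dynamics stop after linearly many steps. If a group of supporters may have negative utility, then no other symmetric, continuous, strictly monotone rule with probabilities in $(0,1)$ guarantees a pure equilibrium. We obtain sharp existence thresholds, without egoism, for the softmax and Bradley-Terry models and, for nonnegative utilities, for the linear link model. Finally, for egoistic games with nonnegative utilities, we show that the worst pure price of anarchy in the Bradley-Terry model is exactly the golden ratio. The previous upper bound was~$2$.
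\end{abstract}

\keywords{Two-party election game; Nash equilibrium; best-response dynamics; price of anarchy}

\section{Introduction}
\label{sec:intro}

A party that chooses a nominee faces a trade-off. A candidate devoted to the party's own supporters is worth more to them once in office, whereas a candidate who serves the whole society is more likely to be elected. The right compromise depends on the opponent, so the two parties might keep revising their nominations forever.

Lin, Lu, and Chen~\cite{LLC} introduced the {\em two-party election game} to study this situation. They considered three formulas for the winning odds: the linear link, Bradley-Terry, and softmax models. Their main theorem says that the first and the third always have a pure Nash equilibrium (PNE) if the game is {\em egoistic}, that is, if each party prefers every one of its own candidates to every candidate of its rival. Under the same assumption they bounded the price of anarchy (PoA) by $2$, $2$, and $1+e$ in the three models, respectively.

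Egoism is a strong requirement, since a single candidate with enough appeal across party lines violates it. On the basis of simulations, Lin et al.\ conjectured that the softmax model always has a PNE without it. They also conjectured that the worst PoA of egoistic games in the Bradley-Terry model is strictly less than~$2$ (see \cite[Sect.~6]{LLC}).

In this paper, we prove both conjectures in sharp forms. For softmax, Bradley-Terry, and all other rules of ratio form, egoism turns out to have no bearing on whether a PNE is guaranteed. What matters is whether society can be hurt when a party improves its nominee. This can happen because a weak candidate who becomes slightly better takes winning probability away from a much stronger one.

\subsection{Our Results}

Let the parties have $m$ and $n$ candidates, and let $p(s,t)$ be the probability that a nominee of social utility $s$ defeats one of social utility~$t$. A {\em ratio rule} has the form $p(s,t)=w(s)/(w(s)+w(t))$, where $w$ is positive, continuous, and strictly increasing. A rule is {\em welfare-monotone} if the expected social utility of the winner is nondecreasing in $s$ and~$t$. A game is {\em nonnegative} if every candidate gives nonnegative utility to each group of supporters. In a {\em signed} game these utilities are arbitrary reals.

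\begin{itemize}
\item {\em Existence and convergence.} Under a welfare-monotone ratio rule, every signed game has a PNE, and every best-response walk ends within $2\min\{m,n\}+1$ steps (Theorem~\ref{thm:exist}). This covers the softmax model of~\cite{LLC}.
\item {\em Characterization.} Every other ratio rule has a nonnegative egoistic $2\times2$ game with no PNE. Every rule (in the sense of Definition~\ref{def:rule}) that is not a ratio rule has a signed egoistic $2\times 2$ game with no PNE (Theorem~\ref{thm:char}).
\item {\em Sharp thresholds.} Consider nonnegative games, not necessarily egoistic, with social utilities in $[0,b]$. The softmax model with temperature $T$ guarantees a PNE exactly when $b/T\le d^*$, where $d^*\approx1.278$ solves $d=1+e^{-d}$. The linear link model with scale $T\ge b$ does so exactly when $b/T\le 1/2$. Both models have $T=b$ in~\cite{LLC}. For social utilities in $[c,b]$ with $c>0$, the Bradley-Terry model guarantees a PNE exactly when $b/c\le1+\sqrt2$ (Theorems~\ref{thm:linear} and~\ref{thm:thresholds}).
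\item {\em Price of anarchy.} Over nonnegative egoistic games in the Bradley-Terry model that have a PNE, the supremum of the PoA is $(1+\sqrt5)/2$ (Theorem~\ref{thm:poa}).
\end{itemize}

The existence proof in~\cite{LLC} uses egoism to restrict attention to candidates who trade their supporters' utility for social utility. Without egoism a party may wish to lose, and this reduction fails. We instead describe each party's best responses by a single number, and we measure the two parties' numbers on a common scale. An extremal choice on this scale then locates a PNE in any loop of best responses.

\subsection{Related work}

\paragraph{Election games.}
The closest work is~\cite{LLC}, from which we take the model and the idea of examining an extremal point of a best-response loop. Lin, Lu, Chen, and Hung~\cite{LLCH23} studied egoistic games with two or more parties. They showed that a PNE always exists under the hardmax rule, but can fail to exist under softmax with three parties. They also bounded the PoA by the number of parties for cross-monotone, order-preserving rules. For two parties this gives the tight bound $2$ in the softmax model and leaves the Bradley-Terry bound at~$2$. In~\cite{LLCH25}, the same authors proved existence in a continuous two-party game with a linear link, where policies range over a Euclidean ball and utilities are inner products, which may be negative. To our knowledge, the two conjectures above have remained open.

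\paragraph{Ratio rules.}
Rules of ratio form are standard in contest theory. Skaperdas~\cite{Ska96} axiomatized them and identified the logit rule as the one that depends only on differences. The expected social welfare under a ratio rule is known in aggregation theory as a mixture operator. Such operators need not be monotone, and conditions for their monotonicity have been studied, for instance, by Mesiar and \v{S}pirkov\'a~\cite{MS06}. Our contribution is the link between this property and pure equilibria.

\paragraph{On monotone best responses.}
We linearize a fractional objective by Dinkelbach's method~\cite{Din67}. Besbes and Saur\'e~\cite{BS16} obtained pure equilibria by iterated best responses in a different game with logit shares, namely assortment competition. Existence and convergence results for games with monotone best responses are classical (e.g.,~\cite{Top79,DHZ06}). We use that approach for the linear link model. Our argument for ratio rules does not require best responses to be monotone in the opponent's social utility.

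\section{Preliminaries}
\label{sec:prelim}

Party $A$ has candidates $A_1,\dots,A_m$ and party $B$ has candidates $B_1,\dots,B_n$. If elected, a candidate $C$ gives utility $u_A(C)$ to the supporters of $A$ and $u_B(C)$ to those of~$B$. Its {\em social utility} is $u(C)=u_A(C)+u_B(C)$. We write
\[
s_i=u(A_i),\quad x_i=u_A(A_i),\quad t_j=u(B_j),\quad y_j=u_B(B_j),\quad z_{i,j}=x_i+y_j .
\]
All social utilities lie in a nondegenerate interval $I\subseteq[0,\infty)$. The candidates are not assumed to be sorted. In a {\em signed} game, $x_i$ and $y_j$ are arbitrary reals. A {\em nonnegative} game is the special case in which $0\le x_i\le s_i$ and $0\le y_j\le t_j$ for all $i,j$.

\begin{definition}\label{def:rule}
A {\em rule} is a continuous function $p:I\times I\to(0,1)$ that is strictly increasing in its first argument and satisfies $p(s,t)+p(t,s)=1$. It is a {\em ratio rule} if $p(s,t)=w(s)/(w(s)+w(t))$ for some continuous, strictly increasing $w:I\to(0,\infty)$.
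\end{definition}

The three models of~\cite{LLC} are as follows, with a parameter $T$ that equals $b$ in that paper.
\begin{itemize}
\item Softmax model: the ratio rule with $w(s)=e^{s/T}$, where $I=[0,b]$ and $T>0$.
\item Bradley-Terry model: the ratio rule with $w(s)=s$, where $0\notin I$.
\item Linear link model: $p(s,t)=(T+s-t)/(2T)$, where $I=[0,b]$ and $T\ge b$. For $T=b$ this function takes the values $0$ and $1$ at two corners of $I\times I$, which we allow in this model.
\end{itemize}

\subsection{Two-Party Election Game}

In {\em state} $(i,j)$ the nominees are $A_i$ and $B_j$. They win with probabilities $p_{i,j}=p(s_i,t_j)$ and $q_{i,j}=1-p_{i,j}$. The payoffs of $A$ and $B$ are the expected utilities of their supporters, which can be written as
\begin{equation}\label{eq:payoff}
a_{i,j}=(t_j-y_j)+p_{i,j}(z_{i,j}-t_j),\qquad
b_{i,j}=(s_i-x_i)+q_{i,j}(z_{i,j}-s_i).
\end{equation}
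In each payoff the first term does not depend on the party's own choice.

Let $\BR_A(j)=\arg\max_i a_{i,j}$ and $\BR_B(i)=\arg\max_j b_{i,j}$. A state $(i,j)$ is a PNE if $i\in\BR_A(j)$ and $j\in\BR_B(i)$. In each step of a {\em best-response walk}, a party that is not playing a best response switches to one, with ties broken arbitrarily. Thus a walk can be continued unless it has reached a PNE.

The {\em social welfare} of a state is $SU_{i,j}=a_{i,j}+b_{i,j}=W(s_i,t_j)$, where
\[
W(s,t)=p(s,t)\,s+p(t,s)\,t .
\]
If the game has a PNE, its PoA is the largest welfare of a state divided by the smallest welfare of a PNE.

\begin{definition}[\cite{LLC}]
A game is {\em egoistic} if $u_A(A_i)>u_A(B_j)$ and $u_B(B_j)>u_B(A_i)$ for all $i,j$. Equivalently, $z_{i,j}>\max\{s_i,t_j\}$ for all $i,j$.
\end{definition}

\begin{definition}
A game is {\em welfare-monotone} if, for all indices, $s_i\le s_{i'}$ implies $SU_{i,j}\le SU_{i',j}$, and $t_j\le t_{j'}$ implies $SU_{i,j}\le SU_{i,j'}$. A rule is {\em welfare-monotone} if $W$ is nondecreasing in each argument on $I\times I$.
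\end{definition}

\subsection{Scaled Payoffs under a Ratio Rule}

Fix a ratio rule. Put $\alpha_i=1/w(s_i)$ and $\beta_j=1/w(t_j)$, so that $p_{i,j}=\beta_j/(\alpha_i+\beta_j)$ and $q_{i,j}=\alpha_i/(\alpha_i+\beta_j)$. Define
\[
\lambda_{i,j}=\frac{z_{i,j}-t_j}{\alpha_i+\beta_j},\qquad
\mu_{i,j}=\frac{z_{i,j}-s_i}{\alpha_i+\beta_j},\qquad
\delta_{i,j}=\lambda_{i,j}-\mu_{i,j}=\frac{s_i-t_j}{\alpha_i+\beta_j}.
\]
By~\eqref{eq:payoff}, party $A$ ranks its replies to $j$ by $\lambda_{i,j}$, and party $B$ ranks its replies to $i$ by $\mu_{i,j}$. The difference of these scaled payoffs is tied to the welfare by
\begin{equation}\label{eq:SU}
SU_{i,j}=t_j+\beta_j\delta_{i,j}=s_i-\alpha_i\delta_{i,j}.
\end{equation}
Hence a game is welfare-monotone exactly when $\delta_{i,j}$ is nondecreasing in $s_i$ and nonincreasing in~$t_j$.

Let $L_j=\max_i\lambda_{i,j}$ and $M_i=\max_j\mu_{i,j}$. The next lemma, an instance of Dinkelbach's linearization~\cite{Din67}, shows that these numbers determine the best responses.

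\begin{lemma}\label{lem:lin}
In a signed game under a ratio rule, let $F(\lambda)=\max_i(x_i-\lambda\alpha_i)$.
\begin{enumerate}
\item[(a)] For every $j$ and every real $\lambda$, the number $F(\lambda)-(t_j-y_j+\lambda\beta_j)$ has the same sign as $L_j-\lambda$.
\item[(b)] $\BR_A(j)=\arg\max_i(x_i-L_j\alpha_i)$ and $\BR_B(i)=\arg\max_j(y_j-M_i\beta_j)$.
\item[(c)] If $L_j<L_{j'}$, $i\in\BR_A(j)$, and $i'\in\BR_A(j')$, then $s_i\le s_{i'}$. Likewise, if $M_i<M_{i'}$, $j\in\BR_B(i)$, and $j'\in\BR_B(i')$, then $t_j\le t_{j'}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By symmetry it suffices to treat party $A$. We have
\[
(x_i-\lambda\alpha_i)-(t_j-y_j+\lambda\beta_j)=(\alpha_i+\beta_j)(\lambda_{i,j}-\lambda).
\]
Maximizing over $i$ gives~(a). For $\lambda=L_j$, the right-hand side is nonpositive and vanishes exactly when $i\in\BR_A(j)$. This gives~(b). In~(c), part~(b) yields $x_i-L_j\alpha_i\ge x_{i'}-L_j\alpha_{i'}$ and $x_{i'}-L_{j'}\alpha_{i'}\ge x_i-L_{j'}\alpha_i$. Their sum is $(L_{j'}-L_j)(\alpha_i-\alpha_{i'})\ge0$. So $\alpha_i\ge\alpha_{i'}$, that is, $s_i\le s_{i'}$.\qed
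\end{proof}

\section{Equilibrium Analysis}
\label{sec:eq}

We first construct games with no PNE, for which two candidates per party suffice. We then prove the matching existence results for any number of candidates, and combine the two directions.

\subsection{Two Candidates per Party}

Call a $2\times2$ game {\em cyclic} if
\[
a_{1,1}>a_{2,1},\qquad b_{1,2}>b_{1,1},\qquad a_{2,2}>a_{1,2},\qquad b_{2,1}>b_{2,2}.
\]
In such a game $A$ wants the two indices to agree and $B$ wants them to differ, so there is no PNE.

\subsubsection{Ratio Rules}

Any failure of welfare monotonicity can be turned into a cycle.

\begin{lemma}\label{lem:nonmono}
A ratio rule that is not welfare-monotone has a nonnegative egoistic cyclic game.
\end{lemma}
\begin{proof}
Since $W$ is symmetric and continuous, there are $s$ and $\tau<\tau'$ in the interior of $I$ with $W(s,\tau)>W(s,\tau')$. In particular $\tau>0$. Let $\epsilon>0$ be small. By repeatedly halving $[\tau,\tau']$, we find $t_1<t_2$ in this interval with $t_2-t_1\le\epsilon$ and $W(s,t_1)>W(s,t_2)$. The function $W(s,t)-s=p(t,s)(t-s)$ is negative for $t<s$, and it is nonnegative and increasing for $t\ge s$. Hence $t_2<s$.

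Put $s_1=s-\epsilon$ and $s_2=s$. By~\eqref{eq:SU}, $0<\delta_{2,1}<\delta_{2,2}$. Choose $d\in(\delta_{2,1},\delta_{2,2})$ and let
\[
f_j=t_j+d\beta_j,\qquad g_i=s_i-d\alpha_i .
\]
From $g_2-f_j=(\alpha_2+\beta_j)(\delta_{2,j}-d)$ we get $f_2<g_2<f_1$. Also $g_1<g_2$, because $d>0$. So there is a number $\zeta$, slightly below $g_2$, with
\begin{equation}\label{eq:zeta}
f_2<\zeta<f_1\qquad\mbox{and}\qquad g_1<\zeta<g_2 .
\end{equation}
Now define
\begin{align*}
x_2&=s-t_2/4, & y_2&=3t_2/4,\\
\mu&=\frac{x_2+y_2-\zeta-d\alpha_2}{\alpha_2+\beta_2}, & \lambda&=\mu+d,\\
x_1&=x_2+\lambda(\alpha_1-\alpha_2), & y_1&=y_2+\mu(\beta_1-\beta_2).
\end{align*}
Then $z_{i,j}=\zeta+\lambda\alpha_i+\mu\beta_j$ for all $i,j$, and therefore
\[
\lambda_{i,j}=\lambda+\frac{\zeta-f_j}{\alpha_i+\beta_j},\qquad
\mu_{i,j}=\mu+\frac{\zeta-g_i}{\alpha_i+\beta_j}.
\]
As $\alpha_1>\alpha_2$ and $\beta_1>\beta_2$, the inequalities~\eqref{eq:zeta} show that the game is cyclic.

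It remains to check nonnegativity and egoism. We have
\[
u_A(A_2)>u_B(B_2)=3t_2/4,\qquad u_B(A_2)=u_A(B_2)=t_2/4,\qquad t_2\ge\tau>0 .
\]
As $\epsilon\to0$, all social utilities stay in a fixed compact subset of $I$. Thus $d,\zeta,\lambda,\mu$ stay bounded, while $\alpha_1-\alpha_2$ and $\beta_1-\beta_2$ tend to~$0$. For small $\epsilon$, each utility of $A_1$ and $B_1$ is therefore within $\tau/8$ of the corresponding utility of $A_2$ and $B_2$. The game is then nonnegative and egoistic.\qed
\end{proof}

\subsubsection{Other Rules}

With signed utilities, any departure from the ratio form also produces a cycle.

\begin{lemma}\label{lem:nonratio}
A rule that is not a ratio rule has a signed egoistic cyclic game.
\end{lemma}
\begin{proof}
Let $o(s,t)=p(s,t)/p(t,s)$ and fix $c\in I$. If $o(s,t)\,o(c,c)=o(s,c)\,o(c,t)$ held for all $s,t$, then $p$ would be the ratio rule with $w=o(\cdot,c)$. So there are $s_1,s_2,t_1,t_2\in I$ for which the numbers $o_{i,j}=p_{i,j}/q_{i,j}$ satisfy $o_{1,1}o_{2,2}\ne o_{1,2}o_{2,1}$. After exchanging $s_1$ and $s_2$ if necessary, $o_{1,1}o_{2,2}>o_{1,2}o_{2,1}$. For $\epsilon\ge0$, let
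\[
Z_{1,1}=1,\quad Z_{2,1}=\frac{p_{1,1}}{p_{2,1}}-\epsilon,\quad
Z_{1,2}=\frac{q_{1,1}}{q_{1,2}}+\epsilon,\quad Z_{2,2}=Z_{1,2}+Z_{2,1}-1 .
\]
Note that $Z_{2,2}>p_{1,1}+q_{1,1}-1=0$. At $\epsilon=0$, the identity $p-p'=p(1-p')-p'(1-p)$ gives
\begin{align*}
p_{2,2}Z_{2,2}-p_{1,2}Z_{1,2}
&=\frac{q_{1,1}(p_{2,2}-p_{1,2})}{q_{1,2}}-\frac{p_{2,2}(p_{2,1}-p_{1,1})}{p_{2,1}}
=p_{2,2}q_{1,1}\Big(\frac{o_{1,1}}{o_{2,1}}-\frac{o_{1,2}}{o_{2,2}}\Big)>0,\\
q_{2,1}Z_{2,1}-q_{2,2}Z_{2,2}
&=\frac{p_{1,1}(q_{2,1}-q_{2,2})}{p_{2,1}}+\frac{q_{2,2}(q_{1,2}-q_{1,1})}{q_{1,2}}
=q_{2,2}p_{1,1}\Big(\frac{o_{2,2}}{o_{2,1}}-\frac{o_{1,2}}{o_{1,1}}\Big)>0 .
\end{align*}
Fix $\epsilon>0$ so small that both differences, and all $Z_{i,j}$, remain positive. Then also $p_{1,1}Z_{1,1}>p_{2,1}Z_{2,1}$ and $q_{1,2}Z_{1,2}>q_{1,1}Z_{1,1}$.

Set $x_i=NZ_{i,1}$ and $y_j=N(Z_{1,j}-1)$, so that $z_{i,j}=NZ_{i,j}$. By~\eqref{eq:payoff}, each of the four payoff differences in the definition of a cyclic game is a positive multiple of $N$ plus a constant. For large $N$ the game is thus cyclic, and $z_{i,j}>\max\{s_i,t_j\}$ for all $i,j$.\qed
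\end{proof}

\subsubsection{Linear Link Model}

By~\eqref{eq:payoff}, in this model $A$ and $B$ rank their replies by
\[
\Phi_{i,j}=(T+s_i-t_j)(z_{i,j}-t_j)\qquad\mbox{and}\qquad
\Psi_{i,j}=(T+t_j-s_i)(z_{i,j}-s_i),
\]
respectively. The case $T=b$ of the following lemma appears in~\cite{LLC}.

\begin{lemma}\label{lem:lincycle}
If $b\le T<2b$, then the linear link model has a nonnegative cyclic game.
\end{lemma}
\begin{proof}
Fix $s\in(T/2,b)$. For $0<x<s$ and $0<y<t<b$, let
\[
k=\frac{t-x-y}{T+s-t},\qquad \ell=\frac{s-x-y}{T+t-s}.
\]
As $x,y,t\to0$, we have $\ell-k\to s/(T-s)>1$. Fix $x,y,t$ with $\ell-k>1$. For $i,j\in\{1,2\}$, put
\[
(s_i,x_i)=(s,x)+(-1)^i\epsilon\,(1,k),\qquad (t_j,y_j)=(t,y)+(-1)^j\epsilon\,(1,\ell).
\]
This game is nonnegative for small $\epsilon>0$. Expanding the products gives
\[
\Phi_{2,j}-\Phi_{1,j}=2(-1)^j\epsilon^2(\ell-k-1),\qquad
\Psi_{i,2}-\Psi_{i,1}=2(-1)^i\epsilon^2(k-\ell-1),
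\]
so the game is cyclic.\qed
\end{proof}

\subsection{Any Number of Candidates per Party}

A {\em loop} is a sequence $j_1,i_1,\dots,j_r,i_r$ with $r\ge1$ such that $i_k\in\BR_A(j_k)$ and $j_{k+1}\in\BR_B(i_k)$ for all $k$, where indices are taken modulo~$r$. Its {\em states} are the pairs $(i_k,j_k)$ and $(i_k,j_{k+1})$. Every game has a loop, since alternately taking best responses must eventually repeat a candidate.

\subsubsection{Ratio Rules}

The first lemma says that the two parties' optimal values can rise together only where they are ordered in a particular way. It does not use welfare monotonicity.

\begin{lemma}\label{lem:cross}
In a signed game under a ratio rule, let $j\in\BR_B(i)$ and $j'\in\BR_B(i')$. If $M_i<M_{i'}$ and $L_j<L_{j'}$, then $L_j>M_i$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:lin}(c), $t_j\le t_{j'}$, and hence $\beta_j\ge\beta_{j'}$. Parts (a) and (b) of the same lemma give
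\begin{align*}
t_j-y_j+L_j\beta_j=F(L_j)&>t_{j'}-y_{j'}+L_j\beta_{j'},\\
y_j-M_i\beta_j&\ge y_{j'}-M_i\beta_{j'}.
\end{align*}
Adding the two lines, we obtain $(L_j-M_i)(\beta_j-\beta_{j'})>t_{j'}-t_j\ge0$. So $L_j>M_i$.\qed
\end{proof}

\begin{lemma}\label{lem:loop}
In a welfare-monotone signed game under a ratio rule, some state of every loop is a PNE.
\end{lemma}
\begin{proof}
Exchanging the two parties exchanges $L$ and $M$ and preserves the hypotheses. So we may assume that
\begin{equation}\label{eq:wlog}
\min_h L_{j_h}\le\min_h M_{i_h}.
\end{equation}
Among the indices $k$ that minimize $L_{j_k}$, choose one that maximizes $M_{i_{k-1}}$. Write $i=i_{k-1}$, $j=j_k$, and $i'=i_k$. Thus $j\in\BR_B(i)$ and $i'\in\BR_A(j)$.

We claim that $M_i=\max_hM_{i_h}$. Otherwise $M_i<M_{i_{h-1}}$ for some $h$, and the choice of $k$ forces $L_j<L_{j_h}$. Since $j_h\in\BR_B(i_{h-1})$, Lemma~\ref{lem:cross} gives $L_j>M_i$. This contradicts~\eqref{eq:wlog} and proves the claim.

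By the choice of $k$, there are two cases.
\begin{enumerate}
\item $L_j=L_{j_{k-1}}$. By Lemma~\ref{lem:lin}(b), $\BR_A(j)=\BR_A(j_{k-1})$, and this set contains~$i$. So $(i,j)$ is a PNE.
\item $L_j<L_{j_{k-1}}$. By Lemma~\ref{lem:lin}(c), $s_{i'}\le s_i$. Welfare monotonicity and~\eqref{eq:SU} give $\delta_{i',j}\le\delta_{i,j}$. Also $\lambda_{i',j}\ge\lambda_{i,j}$, because $i'\in\BR_A(j)$. Using the claim in the last step, we get
\[
\mu_{i',j}=\lambda_{i',j}-\delta_{i',j}\ge\lambda_{i,j}-\delta_{i,j}=\mu_{i,j}=M_i\ge M_{i'} .
\]
Hence $j\in\BR_B(i')$, and $(i',j)$ is a PNE.\qed
\end{enumerate}
\end{proof}

\begin{theorem}\label{thm:exist}
Every welfare-monotone signed game under a ratio rule has a PNE. Moreover, every best-response walk in such a game has at most $2\min\{m,n\}+1$ steps.
\end{theorem}
\begin{proof}
Consider a walk with $N\ge1$ steps. A party that has just moved is playing a best response, so the parties alternate. Let $C_0$ be the initial nominee of the party that does not move first, and let $C_h$ be the candidate adopted in step~$h$. Then $C_h$ is a best response to $C_{h-1}$, and these two candidates form the state after step~$h$.

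Suppose that $C_h=C_{h'}$ for some $0\le h<h'\le N-1$. Then $C_h,\dots,C_{h'-1}$, read cyclically, form a loop. Its states are those reached after steps $h+1,\dots,h'$. By Lemma~\ref{lem:loop} one of them is a PNE, which is impossible because the walk continues from each of them.

So $C_0,\dots,C_{N-1}$ are distinct. They alternate between the parties, whence $\lfloor N/2\rfloor\le\min\{m,n\}$. A walk that cannot be continued ends in a PNE.\qed
\end{proof}

\subsubsection{Linear Link Model}

We identify a candidate with its point $(s,x)$ or $(t,y)$. Fix a loop, and let $S_A$ and $S_B$ be the sets of points that the two parties use in it. Each member of either set is a best response to some member of the other.

Assume that $T\ge2b$. Then all winning probabilities are positive, so two members of $S_A$ with the same social utility coincide: otherwise the one with smaller $x$ would never be a best response. The same holds for~$S_B$. A {\em slope} of $S_A$ is a number $(x''-x')/(s''-s')$, where $(s',x'),(s'',x'')\in S_A$ and $s'<s''$. Slopes of $S_B$ are defined likewise.

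\begin{lemma}\label{lem:slopes}
Consider a nonnegative game in the linear link model with $T\ge2b$. Then $|k-\ell|\le1$ for every slope $k$ of $S_A$ and every slope $\ell$ of $S_B$.
\end{lemma}
\begin{proof}
Rescale so that $b=1$ and $T\ge2$. Let $(s',x'),(s'',x'')\in S_A$ have $s'<s''$ and slope~$k$. If $A$ switches from the first to the second against $(t,y)$, its gain in $\Phi$, divided by $s''-s'$, equals
\begin{equation}\label{eq:gain}
(T+s'-t)k+x''+y-t\;=\;(T+s''-t)k+x'+y-t .
\end{equation}
This quantity is nonnegative for some $(t,y)\in S_B$, because $(s'',x'')$ is a best response to a member of~$S_B$. Since $y\le t$ and $x'\le s''$, the second form gives $-k\le s''/(1+s'')\le1/2$. Similarly, \eqref{eq:gain} is nonpositive for some $(t,y)\in S_B$, and then the first form gives $k\le t/(T+s'-t)\le1$. By symmetry, all slopes of both sets lie in $[-1/2,1]$.

By symmetry again, it suffices to prove $\ell-k\le1$. Let $-\kappa$ be the smallest slope of $S_A$, attained by $(s',x'),(s'',x'')$ with $s'<s''$. Let $\ell$ be the largest slope of $S_B$, attained by $(t',y'),(t'',y'')$ with $t'<t''$. Suppose that $\kappa+\ell>1$. The bounds just proved give $0<\kappa\le1/2<\ell$.

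The candidate $(s'',x'')$ is a best response to some $(t,y)\in S_B$, and $(t',y')$ is a best response to some $(s,x)\in S_A$. By~\eqref{eq:gain} and its counterpart for $B$,
\begin{align}
x''+y-t&\ge\kappa(T+s'-t)\ge\kappa(T-t),\label{eq:sa}\\
s-x-y'&\ge\ell(T+t''-s).\label{eq:sb}
\end{align}
If $s<s''$, then $s-x\le s''-x''$ because slopes are at most~$1$. In that case \eqref{eq:sb} remains true with $(s'',x'')$ in place of $(s,x)$. So we may assume that \eqref{eq:sb} holds for some $(s,x)\in S_A$ with $s\ge s''$. Then $x''-x\le\kappa(s-s'')<\kappa s$. Adding \eqref{eq:sa} and~\eqref{eq:sb} now yields
\[
(1+\kappa+\ell)s+E>(\kappa+\ell)T,\qquad\mbox{where } E=y-y'-(1-\kappa)t-\ell t''.
\]
As $s\le1$ and $T\ge2$, we conclude that $E>\kappa+\ell-1>0$.

If $t\ge t'$, then $y-y'\le\ell(t-t')\le\ell t$, so $E\le(\kappa+\ell-1)t\le\kappa+\ell-1$. If $t<t'$, then $y-y'\le t$ gives $E\le\kappa t-\ell t''\le0$. Both cases are contradictory.\qed
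\end{proof}

\begin{theorem}\label{thm:linear}
In the linear link model with $T\ge b$, every nonnegative game has a PNE if and only if $T\ge2b$.
\end{theorem}
\begin{proof}
Necessity is Lemma~\ref{lem:lincycle}. Let $T\ge2b$, and restrict the game to $S_A\times S_B$, with both sets ordered by social utility. Take candidates with $s_i<s_{i'}$ and slope $k$, and candidates with $t_j<t_{j'}$ and slope~$\ell$. The terms of $\Phi_{i,j}$ that depend on both nominees are $s_iy_j-s_it_j-x_it_j$. By Lemma~\ref{lem:slopes},
\[
(\Phi_{i',j'}-\Phi_{i,j'})-(\Phi_{i',j}-\Phi_{i,j})=(s_{i'}-s_i)(t_{j'}-t_j)(\ell-1-k)\le0 .
\]
The same holds for $\Psi$, with $k$ and $\ell$ exchanged.

We finish with the standard argument for such games (cf.~\cite{Top79}). By these inequalities, each party's largest best response in the restricted game is nonincreasing in the opponent's choice. The composition of the two maps is a nondecreasing self-map of a finite chain, so it has a fixed point. This gives a PNE of the restricted game. Each of $S_A$ and $S_B$ contains an unrestricted best response to every member of the other, so this state is a PNE of the whole game.\qed
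\end{proof}

\subsection{Characterization and Sharp Thresholds}

\begin{theorem}\label{thm:char}
For a rule $p$, the following are equivalent.
\begin{enumerate}
\item[(i)] $p$ is a welfare-monotone ratio rule.
\item[(ii)] In every signed game, every best-response walk has at most $2\min\{m,n\}+1$ steps.
\item[(iii)] Every signed game has a PNE.
\item[(iv)] Every signed egoistic $2\times2$ game has a PNE.
\end{enumerate}
If $p$ is a ratio rule, they are also equivalent to the following.
\begin{enumerate}
\item[(v)] Every nonnegative egoistic $2\times2$ game has a PNE.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:exist} shows that (i) implies (ii), and each of (ii), (iii), (iv) implies the next statement. For a ratio rule, (v) implies (i) by Lemma~\ref{lem:nonmono}. For an arbitrary rule, (iv) forces the ratio form by Lemma~\ref{lem:nonratio}, and therefore also implies~(i).\qed
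\end{proof}

Recall that $d^*\approx1.278$ is the unique root of the increasing function $d-1-e^{-d}$.

\begin{theorem}\label{thm:thresholds}
In the softmax model on $[0,b]$, statements (i)--(v) of Theorem~\ref{thm:char} hold if and only if $b/T\le d^*$. In the Bradley-Terry model on $[c,b]$ with $c>0$, they hold if and only if $b/c\le1+\sqrt2$.
\end{theorem}
\begin{proof}
For a ratio rule with differentiable $w$, differentiating $W(s,t)=s+p(t,s)(t-s)$ gives
\[
\frac{\partial W}{\partial t}(s,t)=p(t,s)\Big(1-(s-t)\,p(s,t)\,\frac{w'(t)}{w(t)}\Big).
\]
Since $W$ is symmetric, the rule is welfare-monotone exactly when this is nonnegative on $I\times I$. In the softmax model, with $d=(s-t)/T$, the condition is $d\le1+e^{-d}$, that is, $d\le d^*$. In the Bradley-Terry model it is $s(s-t)\le t(s+t)$, that is, $s\le(1+\sqrt2)t$.\qed
\end{proof}

Since $d^*>1$, we obtain the first conjecture.

\begin{corollary}
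In the softmax model with $T=b$, every two-party election game has a PNE, whether or not it is egoistic.
\end{corollary}

The characterization also singles out softmax among all link functions.

\begin{corollary}
Let $p$ be a rule on $[0,b]$ that depends only on $s-t$. Every signed game has a PNE if and only if $p$ is the softmax rule with some temperature $T\ge b/d^*$.
\end{corollary}
\begin{proof}
By Theorems~\ref{thm:char} and~\ref{thm:thresholds}, it suffices to recall why a ratio rule that depends only on $s-t$ is a softmax rule (cf.~\cite{Ska96}). For $v=(s+t)/2$ we have $w(s)/w(v)=w(v)/w(t)$. So the continuous function $\ln w$ preserves midpoints and is affine. Its slope is positive, and we call it $1/T$.\qed
\end{proof}

\section{Price of Anarchy}
\label{sec:poa}

Without egoism, the PoA is unbounded in all three models of~\cite{LLC}. With egoism, its worst value is $2$ in the linear link and softmax models~\cite{LLC,LLCH23}. In this section we settle the remaining case. Let $\varphi=(1+\sqrt5)/2$, so that $1+1/\varphi=\varphi$.

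\subsection{Bradley-Terry Model}

In this model
\begin{equation}\label{eq:BT}
W(s,t)=\frac{s^2+t^2}{s+t}=s-\frac{t(s-t)}{s+t}=t-s+\frac{2s^2}{s+t}.
\end{equation}
This function is convex in $t$, and it is increasing in $s$ for $s\ge t$. Multiplying all utilities by a positive constant changes neither the equilibria nor the PoA.

\begin{lemma}\label{lem:poa}
In a nonnegative egoistic game in the Bradley-Terry model, let the candidates $(s,x)$ and $(t,y)$ form a PNE with $W(s,t)=1$, and put $h=st/(s+t)$. Then any candidates $(s',x')$ of $A$ and $(t',y')$ of $B$ satisfy
\begin{align}
s'&<1+\frac{hs}{s'}+\frac{ht}{t'},\label{eq:p1}\\
s'&<1+\frac{hs}{s'}+h.\label{eq:p2}
\end{align}
Moreover, if $s'>s$, then $t'>s'-s$.
\end{lemma}
\begin{proof}
Let $z=x+y$, so that $\max\{s,t\}<z\le s+t$. Put
\[
r=\frac{p(s,t)}{p(s',t)}=\frac{s}{s+t}+\frac h{s'},\qquad
\rho=\frac{p(t,s)}{p(t',s)}=\frac{t}{s+t}+\frac h{t'} .
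\]
By~\eqref{eq:payoff}, the equilibrium conditions give
\begin{equation}\label{eq:ne}
x'+y-t\le r(z-t),\qquad x+y'-s\le\rho(z-s).
\end{equation}
We add them and use egoism and $r+\rho>1$:
\[
s'<x'+y'\le rs+\rho t-(r+\rho-1)(s+t-z)\le rs+\rho t=1+\frac{hs}{s'}+\frac{ht}{t'} .
\]
This is~\eqref{eq:p1}. Egoism and the first inequality in~\eqref{eq:ne} give $s'<x'+y\le t+rs=1+h+hs/s'$, which is~\eqref{eq:p2}. Finally, if $s'>s$, then $r<1$, and \eqref{eq:ne} gives $x'<x\le s$. By egoism, $t'\ge y'>s'-x'>s'-s$.\qed
\end{proof}

\begin{theorem}\label{thm:poa}
In the Bradley-Terry model, every nonnegative egoistic game that has a PNE has PoA at most~$\varphi$. The constant $\varphi$ is the best possible, even for $m=n=2$.
\end{theorem}
\begin{proof}
We prove the upper bound here and give the tight example below. Scale a given PNE to have welfare~$1$, and use the notation of Lemma~\ref{lem:poa}. The equation $W(s,t)=1$ says that $(s-\frac12)^2+(t-\frac12)^2=\frac12$. Hence $s+t\le2$ and $s,t\le(1+\sqrt2)/2<1.21$. It follows that
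\[
st\le1,\qquad h\le1/2,\qquad hs<0.605,\qquad ht<0.605 .
\]
Suppose that some state has welfare $W(s',t')>\varphi$. By symmetry assume that $s'\ge t'$, so that $s'>\varphi>s$. Lemma~\ref{lem:poa} gives $t'>\varphi-1.21>0.4$. Consider the following two cases.
\begin{enumerate}
\item $t'\ge1$. Since $h(s+t)=st$, the right-hand side of~\eqref{eq:p1} equals $1+st/s'+ht(s'-t')/(s't')$. Together with~\eqref{eq:BT}, this gives
\[
W(s',t')<1+\frac{st}{s'}+\frac{t'(s'-t')}{s'+t'}\left[\frac{ht}{t'}\Big(\frac1{t'}+\frac1{s'}\Big)-1\right].
\]
The expression in square brackets is at most $0.605\,\varphi-1<0$. So $W(s',t')<1+1/\varphi=\varphi$.
\item $0.4<t'<1$. By~\eqref{eq:p2}, $s'<1.5+0.605/s'$, which implies $s'<1.84$. By the monotonicity and convexity of $W$ noted above,
\[
W(s',t')\le\max\{W(1.84,0.4),\,W(1.84,1)\}=\max\Big\{\frac{3.5456}{2.24},\frac{4.3856}{2.84}\Big\}<1.6<\varphi .
\]
\end{enumerate}
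Both cases contradict $W(s',t')>\varphi$.\qed
\end{proof}

\subsubsection{A Tight Example.}

The game in Table~\ref{tab:tight} is nonnegative and egoistic. We have $a_{1,1}=b_{1,1}=1/2$ and
\[
a_{2,1}=b_{1,2}=\frac{\varphi-\epsilon}{\varphi-\epsilon+1}\cdot\frac\varphi2<\frac{\varphi^2}{2(\varphi+1)}=\frac12 .
\]
So $(1,1)$ is a PNE with $SU_{1,1}=1$, whereas $SU_{2,2}=\varphi-\epsilon$. The PoA tends to $\varphi$ as $\epsilon\to0$.

\begin{table}[ht]
\begin{center}
\begin{tabular}{c|cc|cc}
$k$ & $u_A(A_k)$ & $u_B(A_k)$ & $u_B(B_k)$ & $u_A(B_k)$\\
\hline
$1$ & $1$ & $0$ & $1$ & $0$\\
$2$ & $\varphi/2$ & $\varphi/2-\epsilon$ & $\varphi/2$ & $\varphi/2-\epsilon$\\
\hline
\end{tabular}
\vspace{6pt}
\caption{A game in the Bradley-Terry model with PoA at least $\varphi-\epsilon$, where $0<\epsilon<1/2$.}
\label{tab:tight}
\end{center}
\end{table}

\section{Conclusions and Future Work}

Table~\ref{tab:summary} compares our results with the earlier ones for nonnegative games.

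\begin{table}[ht]
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{r|c|c|c}
 & Linear link & Bradley-Terry & Softmax\\
\hline
PNE guaranteed without egoism, earlier & no, for $T=b$ & no, in general & conjectured for $T=b$\\
PNE guaranteed without egoism, here & iff $b/T\le1/2$ & iff $b/c\le1+\sqrt2$ & iff $b/T\le d^*$\\
\hline
Worst PoA with egoism, earlier & $2$ & at most $2$ & $2$\\
Worst PoA with egoism, here & -- & $(1+\sqrt5)/2$ & --\\
\hline
\end{tabular}
\vspace{6pt}
\caption{Earlier results are from~\cite{LLC,LLCH23}. The Bradley-Terry threshold refers to social utilities in $[c,b]$. The Bradley-Terry and softmax thresholds are unchanged if egoism is imposed or signed utilities are allowed.}
\label{tab:summary}
\end{center}
\end{table}

For nonnegative games, our characterization covers ratio rules only. Theorem~\ref{thm:linear} shows that some other rules also guarantee a PNE in that setting, and it would be interesting to describe all of them. We have also not bounded the length of best-response walks in the linear link model. Finally, since a game in the Bradley-Terry model need not have a PNE, one may ask whether the bound $\varphi$ extends to mixed and coarse correlated equilibria.

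\end{document}
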